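# The Zero-Norm Estimator Breaks Replica Symmetry on Infinitely Many Scales: Noisy Compressed Sensing with Orthogonally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica calculations in compressed sensing (CS) describe a non-convex maximum a posteriori (MAP) estimator by an ansatz with finitely many steps of replica symmetry breaking (RSB). It has been proposed that one step is enough. We prove that, for the zero-norm regularized estimator, no finite number of steps gives the right distances between low-lying states or the right distribution of the estimated entries.

We assume an $M\times N$ right orthogonally invariant matrix with $M/N\to\alpha\in(0,1)$, a limiting spectrum, and singular values bounded away from zero and infinity. The signal is any vector of bounded power. The Gaussian noise level and the penalty are arbitrary fixed positive numbers.

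We show that when a typical selected variable is driven out of the support, order $N$ variables change with it. Supports whose total energy exceeds the minimum by at most the price of one nonzero entry occur on arbitrarily many macroscopic distance scales. The limiting histogram of the nonzero magnitudes starts at a threshold given by the R-transform, and its density vanishes there. The proofs use no replica assumption and no Parisi formula. We do not compute the limiting energy.

## 1 Introduction

*How many times must replica symmetry be broken to describe the sparsest fit to noisy data?* The answer decides whether the replica predictions for the basic non-convex estimator of CS are exact or only approximate.

In CS a vector $x^0\in\mathbb R^N$ is estimated from $M<N$ measurements
$$y=Ax^0+\sigma w,\qquad w\sim\mathcal N(0,I_M).\tag{1.1}$$
The zero-norm estimator, also called best subset selection, minimizes the squared residual plus a multiple of the number of nonzero entries. The LASSO is its convex relaxation.

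Rangan, Fletcher and Goyal [2] analyzed both estimators with the replica symmetric (RS) ansatz. For convex penalties such predictions have been proved [3], [4]. For the zero-norm, Kabashima, Wadayama and Tanaka [5] found the RS solution of the noiseless problem to be unstable. Tesfamicael, Godana and Barzideh [1] then wrote one-step (1RSB) equations for the noisy problem with orthogonally invariant matrices. They took the position that one step suffices for MAP estimators, and they suggested the input-output distribution as a further test.

Bereyhi, Müller and Schulz-Baldes [6] derived the ansatz with any finite number of steps. The 1RSB ansatz underlies the phase diagram in [7], and its exactness for a related non-convex penalty is questioned in [8]. All of these RSB calculations are heuristic.

Rigorous results on the number of steps come from spin glass theory and go through the Parisi formula. Auffinger, Chen and Zeng [9] proved that the Sherrington–Kirkpatrick model has infinitely many steps at zero temperature, and Lopatto [10] proved full RSB in its low temperature phase. A variational formula is now also known for orthogonally invariant Ising models [11]. Such formulas resolve the energy only up to $o(N)$, and these results do not cover the zero-norm estimator.

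In this paper we study the exact minimizer directly, under the assumptions of Section 2. We find infinitely many distance scales within a *bounded* total energy of the minimum, and we locate the edge of the histogram of the estimate. Each result contradicts every finite-step ansatz, for every sampling ratio in $(0,1)$, every positive noise level and every positive penalty. The matrix enters only through four properties, listed in Appendix B. Once they hold, the only randomness used is the noise.

Several ingredients have precedents.

- Our bound on the number of nearly unstable variables adapts the pseudogap argument of Palmer and Pond [12]; see also [13].
- The rearrangements we study are analogues of critical droplets [14] and equilibrium avalanches [15].
- The boundary term in Stein's formula is the search degrees of freedom of [16], [17].
- The change of variables in Appendix E is in the spirit of isolation lemmas [18].

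The main new step uses the Stein boundary term to show that small rearrangements are almost always triggered by nearly unstable variables.

Section 2 defines the estimator and states what a finite-step ansatz predicts. Section 3 contains the results, Section 4 an example, and Section 5 the conclusion. The longer proofs are in the appendices.

## 2 Framework for Sparse MAP Estimation

The following assumptions hold throughout.

- **(A1)** $A=BO$, where $O$ is Haar distributed on the orthogonal group and $B$ is a deterministic $M\times N$ matrix. Further, $M/N\to\alpha\in(0,1)$ and $C_0^{-1}I\preceq BB^T\preceq C_0I$. The eigenvalue distribution of $J=A^TA$ converges to a law $\mu$, with R-transform $R$.
- **(A2)** $x^0$ is deterministic and $\|x^0\|^2\le C_0N$.
- **(A3)** $w$ is independent of $O$. The noise level $\sigma>0$ and the penalty $\gamma>0$ do not depend on $N$.

Positive constants $c,C$ depend only on $\alpha,C_0,\sigma,\gamma$ and may change from line to line. By conditioning, $B$ and $x^0$ may also be random and independent of $(O,w)$, provided the assumptions hold almost surely for large $N$. This covers i.i.d. Gaussian matrices and i.i.d. signals of finite variance.

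### 2.1 The zero-norm estimator

The estimator $\hat x$ minimizes the Hamiltonian
$$\mathcal H(x)=\tfrac12\|y-Ax\|^2+\gamma\|x\|_0 .\tag{2.1}$$
Let $a_i$ be the columns of $A$. For $S\subset[N]$, let $P_S$ project onto the span of $\{a_i:i\in S\}$, and let $P_S^\perp=I-P_S$. Let $x^S$ be the least squares vector $A_S^+y$, extended by zeros. Minimizing (2.1) is the same as minimizing
$$E_S(y)=\tfrac12\|P_S^\perp y\|^2+\gamma|S|.\tag{2.2}$$
We break ties by a fixed order on subsets and write $\hat S=\hat S(y)$ for the selected support. Then $\hat x=x^{\hat S}$.

A support is **low-lying** if $E_S(y)\le E_{\hat S}(y)+\gamma$. The energies here are not divided by $N$.

### 2.2 Predictions of an ansatz with finitely many steps

An ansatz with $b$ steps makes the two predictions below. The RS ansatz is $b=0$ and the 1RSB ansatz is $b=1$.

First, the off-diagonal entries of the replica correlation matrix take $b+1$ values. Read as a statement about low-lying states, this says:

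- **(F1)** There are $b+1$ numbers such that, with probability tending to one, $N^{-1}\|x^S-\hat x\|^2$ is within $o(1)$ of one of them for every low-lying $S$.

Second, the ansatz decouples the problem into a scalar channel followed by hard thresholding [2], [6]:

- **(F2)** The empirical law of the entries of $\hat x$ converges in probability to the law of $u\mathbf 1\{|u|>\vartheta\}$, where $u=X^0+\sum_{\nu=0}^b\lambda_\nu z_\nu$ and $\lambda_0>0$. Given the scalar signal $X^0$, the vector $(z_0,\dots,z_b)$ has a positive continuous density.

In the replica calculation this density is a Gaussian density times positive weights. Saddle point equations fix the weights, the $\lambda_\nu$ and $\vartheta$. Our results hold whatever their values are.

## 3 Analysis of the Low-Lying States

### 3.1 Driving one variable out of the support

For $i\in\hat S$, move the data along the line
$$y_u=y-u\,\mathrm{sign}(\hat x_i)\,a_i,\qquad u\ge0.$$
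This amounts to changing the single signal entry $x_i^0$. The energies of supports containing $i$ do not depend on $u$. While $\hat S$ remains selected, only the $i$th entry of the estimate moves, and its magnitude is $|\hat x_i|-u$.

Before this magnitude reaches zero, another support takes over. Let $S^{[i]}$ be the first support other than $\hat S$ that is selected on an interval of values of $u$. It does not contain $i$. We call the point where it takes over the **exit** of $i$.

For orthogonal columns, $S^{[i]}$ would be $\hat S\setminus\{i\}$. Under our assumptions it typically differs from $\hat S$ in order $N$ places.

**Proposition 1.** *Assume (A1)–(A3). There is $\kappa_0<\alpha$ such that $cN\le|\hat S|\le\kappa_0N$ with probability tending to one. Moreover,*
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\,\mathbb E\,\#\bigl\{i\in\hat S:\ |S^{[i]}\triangle\hat S|\le\delta N\bigr\}=0 .$$

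*Proof.* See Appendix D.

### 3.2 Infinitely many scales

**Proposition 2.** *Assume (A1)–(A3). For every $\varepsilon>0$ and every sufficiently small $\delta>0$ there is $\delta'>0$ with the following property. For all large $N$, with probability at least $1-\varepsilon$, there is a low-lying support $S$ such that*
$$\delta'N<|S\triangle\hat S|\le\delta N,\qquad c\,|S\triangle\hat S|\le\|x^S-\hat x\|^2\le C\,|S\triangle\hat S| .$$

*Proof.* See Appendix E.

Apply the proposition $k$ times, with $\varepsilon/k$ in place of $\varepsilon$ and each new $\delta$ much smaller than the previous $\delta'$. With probability at least $1-\varepsilon$, a single instance then has $k$ low-lying supports whose distances from $\hat S$ are all of order $N$. These distances differ from one another by any prescribed factor.

This also makes precise the instability of subset selection described by Breiman [19]. With $S$ as above, put $\Delta=A(x^S-\hat x)$ and $y'=y+2\gamma\Delta/\|\Delta\|^2$. At $y'$ the vector $x^S$ beats $\hat x$ by at least $\gamma$. Since $\hat x$ is optimal at $y$, every minimizer $x'$ at $y'$ must satisfy $\Delta^TA(x'-\hat x)\ge\|\Delta\|^2/2$. By Lemma 2 below, $\|\Delta\|$ is of order $\sqrt N$. So a change of norm $O(N^{-1/2})$ in the data moves the fitted vector by order $\sqrt N$. The LASSO fit, in contrast, is a 1-Lipschitz function of $y$.

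### 3.3 The edge of the histogram

Let $\pi_N=N^{-1}\sum_i\delta_{|\hat x_i|}$. We do not assume that it has a deterministic limit.

**Proposition 3.** *Assume (A1)–(A3). The random measures $\pi_N$ are tight. Let $\pi$ be any subsequential limit in distribution, and put $\kappa=\pi((0,\infty))$. Almost surely $0<\kappa<\alpha$, and with $e>0$ and $\theta$ defined by*
$$e=R(-\kappa/e),\qquad \theta=\sqrt{2\gamma/e},\tag{3.1}$$
*the following hold:*

1. $\pi((0,\theta))=0$;
2. $\pi([\theta,\theta+h])>0$ *for every* $h>0$;
3. $\pi([\theta,\theta+h])=o(h)$ *as* $h\downarrow0$.

*Proof.* See Appendix F.

### 3.4 Zero-norm estimator with a finite-step ansatz

**Proposition 4.** *Assume (A1)–(A3). For every finite $b$, each of (F1) and (F2) is false, even along a subsequence.*

*Proof.* By Proposition 2, with probability at least $1/2$ there are $b+2$ low-lying supports whose values of $N^{-1}\|x^S-\hat x\|^2$ are separated by a positive constant. This contradicts (F1).

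Under (F2), the density of $u$ is positive, and it is lower semicontinuous by Fatou's lemma. It is therefore bounded below on compact sets. Parts 1 and 2 of Proposition 3 force $\vartheta=\theta$. Then $\pi([\theta,\theta+h])/h$ is bounded below as $h\downarrow0$, which contradicts part 3. ∎

## 4 Particular Example: Bernoulli–Gaussian Signals

Let the entries of $x^0$ be i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. Let $A$ have i.i.d. $\mathcal N(0,1/M)$ entries, as in the example of [1]. Then $R(z)=1/(1-z/\alpha)$, and (3.1) gives
$$\theta=\sqrt{\frac{2\gamma}{1-\kappa/\alpha}} .$$
For a row-orthogonal matrix with $AA^T=\alpha^{-1}I$ it gives
$$\theta=\sqrt{\frac{2\gamma(1-\kappa)}{1-\kappa/\alpha}} .$$
In both cases the signal and the noise affect the edge only through the selected fraction $\kappa$.

### 4.1 Comparison with the RS ansatz

Under the RS ansatz $u$ is a mixture of two Gaussians. The predicted density of the magnitudes jumps at $\vartheta$ from zero to
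$$2(1-\rho)\,\varphi_{\lambda_0^2}(\vartheta)+2\rho\,\varphi_{1+\lambda_0^2}(\vartheta)>0,$$
where $\varphi_v$ is the $\mathcal N(0,v)$ density. By Proposition 3 the true histogram has no jump at its edge.

### 4.2 Comparison with the RSB ansatz

Each breaking step reweights the scalar channel by a positive factor. This can lower the jump, but finitely many steps cannot remove it. When the threshold is many noise standard deviations from zero and $\rho$ is small, the predicted jump is small. Our results are thus compatible with good numerical accuracy of the RS and 1RSB formulas.

## 5 Conclusion

Under (A1)–(A3), the zero-norm estimator has low-lying states on infinitely many macroscopic scales. Its histogram has a vanishing density at an edge determined by the R-transform. Neither one step nor any finite number of steps of RSB reproduces these facts.

The results concern distances and the distribution of the estimate. We have not proved a numerical gap between the limiting energy and the value of a finite-step energy formula. We also do not show that the distances fill an interval, and we do not determine the rate in part 3 of Proposition 3.

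## Appendix A. Definitions and Standard Tools

### A.1 R-transform

The law $\mu$ has mass $1-\alpha$ at zero. Hence $\chi(v)=\int(s+v)^{-1}d\mu(s)$ maps $(0,\infty)$ decreasingly onto itself, and
$$R(-\chi(v))=\frac1{\chi(v)}-v .$$
The function $\chi R(-\chi)=\int s(s+v)^{-1}d\mu(s)$ increases from $0$ to $\alpha$ as $\chi$ increases. So for $0<\kappa<\alpha$, equation (3.1) has a unique positive solution $e(\kappa)$.

For a deterministic $S$ with $|S|/N\to\kappa$, the eigenvalue distribution of $J_{SS}$ converges to a law $\mu_\kappa$ with R-transform $R(\kappa z)$ [20]. Suppose that $\mu_\kappa$ is supported away from zero. Letting $v\downarrow0$ in the definition of its R-transform gives
$$\int s^{-1}d\mu_\kappa(s)=1/e(\kappa).\tag{A.1}$$

### A.2 Concentration

We use Gaussian concentration and two further results from [21].

First, if $f$ is 1-Lipschitz on $SO(N)$ in the Frobenius norm, then
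$$\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cNu^2}.\tag{A.2}$$
The law of $J$ is unchanged if $O$ is drawn from $SO(N)$, because $B^TB$ commutes with a reflection.

The second result is the Dvoretzky–Milman theorem. Let a norm on $\mathbb R^n$ be at most the Euclidean norm, and let $m$ be its mean on the unit sphere. If $d\le cnm^2$, then on the unit sphere of a uniformly random $d$-dimensional subspace the norm lies in $[m/2,2m]$, with probability at least $1-2e^{-cd}$.

## Appendix B. Properties of the Matrix

Let $S$ be a support with $J_{SS}$ invertible, and let $e=e_{|S|}$ be the number specified in Lemma 1. Put
$$G=(J_{SS})^{-1},\qquad \theta_S=\sqrt{2\gamma/e}.$$
Define the $S\times[N]$ matrix $W$ by
$$W_{SS}=eG-I,\qquad W_{SS^c}=GJ_{SS^c}.$$
Fix $\eta,\delta>0$ and let $H\subset S$ with $|H|\le\delta N$. We call $H$ **regular** if the operator norm $\|W_{HV}\|$ is at most $\eta$ for all $V\subset[N]$ with $|V|\le\delta N$. Otherwise we call it **irregular**.

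**Lemma 1.** *There are constants $\kappa_0<\alpha$ and $\beta>0$, and deterministic numbers $e_k\in[c,C]$, such that the following hold with probability tending to one over $A$.*

- **(P0)** $\mathbb P_w(|\hat S|\le\kappa_0N)=1-o(1)$.
- **(P1)** $J_{SS}\succeq cI$ *whenever* $|S|\le(\kappa_0+\beta)N$.
- **(P2)** *For each $\eta>0$ there are $\delta(\eta)\in(0,\beta]$ and $L(\eta)$ such that, for large $N$ and all $\delta\le\delta(\eta)$, no $S$ with $|S|\le\kappa_0N$ contains $L(\eta)$ pairwise disjoint irregular sets.*
- **(P3)** *If $|S|\le\kappa_0N$ and $T_1,T_2\subset S$ are disjoint, then* $\|W_{T_1T_2}\|_F\ge c\sqrt{|T_1||T_2|/N}-C$.

*Moreover, $e_k\to e(\kappa)$ when $k/N\to\kappa\in(0,\kappa_0]$.*

*Proof of (P0).* Fix a large integer $q$ and then a small $\zeta>0$. Put
$$d=\lfloor\zeta N\rfloor,\quad k=\lfloor d/(2q)\rfloor,\quad S_0=\{1,\dots,M-d\},\quad n=N-M+d.$$
The vectors in the row space of $A$ that vanish on $S_0$ form a uniformly random $d$-dimensional subspace $\mathcal V$ of $\mathbb R^{S_0^c}\cong\mathbb R^n$. Let $\Pi$ project $\mathbb R^N$ onto $\mathcal V$.

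The vector $x^\dagger=x^0+\sigma A^+w$ satisfies $Ax^\dagger=y$. With probability tending to one, $\|\Pi x^\dagger\|^2\le Cd$, with $C$ independent of $q$ and $\zeta$. We have $\mathcal V^\perp=\ker A+\mathbb R^{S_0}$. Hence for every $x$ there is a vector $z$ supported on $S_0$ with
$$\|y-A(x+z)\|\le C\|\Pi(x^\dagger-x)\|.$$

Let $\|u\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $u$ in magnitude. Its spherical mean $m$ satisfies $nm^2\ge ck\log(n/k)$. For small $\zeta$ the Dvoretzky–Milman theorem therefore applies to $\mathcal V$.

Given a nonzero $u\in\mathcal V$, let $\xi$ be the normalized restriction of $u$ to its $k$ largest entries. Then $\langle\Pi\xi,u\rangle\ge m\|u\|/2$ and $\|\Pi\xi\|\le2m$. Subtracting the best multiple of $\Pi\xi$ from $u$ multiplies $\|u\|^2$ by at most $15/16$.

Perform $q$ such steps, starting from $\Pi x^\dagger$. For large $q$ this gives
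$$\min\mathcal H\le\gamma(M-d+qk)+C(15/16)^qd\le\gamma(M-d/4).$$
Thus (P0) holds with $\kappa_0=\alpha-\zeta/5$. Set $\beta=(\alpha-\kappa_0)/2$.

*Proof of (P1).* We have $J\succeq C_0^{-1}\Pi_A$, where $\Pi_A$ is a uniformly random projection of rank $M$. For a fixed unit vector $x$, the beta distribution gives $\mathbb P(\|\Pi_Ax\|\le2u)\le C^Nu^M$. The unit vectors with at most $(\kappa_0+\beta)N$ nonzero entries have a $u$-net of size at most $2^N(3/u)^{(\kappa_0+\beta)N}$. Since $\kappa_0+\beta<\alpha$, a small $u$ proves (P1), with exponentially small failure probability.

*Proof of (P2).* Let $g(s)=1/\max(s,c)$, with $c$ from (P1). Replace $G$ by $g(J_{SS})$ in the definition of $W$. This changes nothing when (P1) holds.

By sign and permutation invariance, $\mathbb E\,g(J_{SS})$ is a multiple of the identity. We define $e_{|S|}$ by $\mathbb E\,g(J_{SS})=e_{|S|}^{-1}I$. The stated limit of $e_k$ follows from (P1) and (A.1). Sign invariance also gives $\mathbb EW_{SS^c}=0$, so $\mathbb EW=0$.

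A Lipschitz function acting on symmetric matrices is Lipschitz in the Frobenius norm. Hence $W$ is a $C$-Lipschitz function of $O$. Also $\|W\|\le C$.

Let $u_1,\dots,u_L$ be unit vectors with disjoint supports in $S$, and let $v_1,\dots,v_L$ be any unit vectors. Then $\|\sum_\ell u_\ell v_\ell^T\|_F=\sqrt L$, so (A.2) gives
$$\mathbb P\Bigl(\sum_\ell u_\ell^TWv_\ell>L\eta/2\Bigr)\le2e^{-c\eta^2LN}.$$
If there are $L$ disjoint irregular sets, this event occurs for vectors taken from $1/4$-nets of the corresponding coordinate spheres. Including the choice of $S$, there are at most $2^N\exp(CLN\delta\log(1/\delta))$ possibilities when $\delta\le1/2$. Take $\delta$ small and then $L$ large. A set that is irregular for a smaller $\delta$ is also irregular for this one, which completes the proof.

*Proof of (P3).* Suppose (P1) holds, and let $\Lambda$ be the diagonal part of $G$. The identity $J_{SS}-\Lambda^{-1}=J_{SS}(\Lambda-G)\Lambda^{-1}$ shows that
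$$\sum_{i\ne j\in S}G_{ij}^2\ge c\sum_{i\ne j\in S}J_{ij}^2 .$$
For $i\ne j$, the bound $(\mathrm{Tr}J)^2\le M\,\mathrm{Tr}J^2$ gives
$$\mathbb EJ_{ij}^2=\frac{N\,\mathrm{Tr}J^2-(\mathrm{Tr}J)^2}{N(N-1)(N+2)}\ge\frac cN .$$
By exchangeability, $\mathbb E\|W_{T_1T_2}\|_F^2\ge c|T_1||T_2|/N$. Apply (A.2) to $\|W_{T_1T_2}\|_F$ with a large constant deviation. A union bound over the at most $4^N$ triples $(S,T_1,T_2)$ finishes the proof. ∎

By a diagonal argument, there are sets of matrices of probability tending to one on which these properties hold uniformly, with (P2) valid for $N\ge N_0(\eta)$. **From now on $A$ is a fixed matrix in such a set, and probabilities refer to $w$.**

Applying (P2) to singletons shows that fewer than $L(\eta)$ rows of $W$ contain an entry of magnitude larger than $\eta$. The rows have bounded norm and $\eta$ is arbitrary. Hence, uniformly over $|S|\le\kappa_0N$,
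$$\sum_{i,j\in S}W_{ij}^4=o(N),\qquad \sum_{i\in S}\bigl(|W_{ii}|+W_{ii}^2\bigr)=o(N).\tag{B.1}$$

## Appendix C. Properties of Optimal Supports

Let $S$ be optimal at $y$, and write $x=x^S$ and $r=P_S^\perp y$. Changing one entry of $x$ cannot lower the energy. Therefore
$$|x_i|\ge\sqrt{2\gamma}/\|a_i\|\ge c\quad(i\in S),\qquad |a_j^Tr|\le\sqrt{2\gamma C_0}\quad(j\in[N]).\tag{C.1}$$
For a second support $S'$ we write
$$x'=x^{S'},\quad r'=P_{S'}^\perp y,\quad D=S\setminus S',\quad U=S'\setminus S,\quad \Delta=A(x'-x)=r-r'.$$

### C.1 A typical event

**Lemma 2.** *There is an event $\mathcal T$ of probability $1-o(1)$ on which the following hold, with $S=\hat S$.*

1. $\|y\|\le C\sqrt N$, $\|\hat x\|\le C\sqrt N$ *and* $cN\le|S|\le\kappa_0N$.
2. *Every low-lying $S'$ satisfies $|S\triangle S'|\le C(1+\|\Delta\|^2)$. If also $|S\triangle S'|\le\beta N$, then $\|x'-x\|\asymp\|\Delta\|$ and $\|\Delta\|^2\le C(1+|S\triangle S'|)$.*
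3. *Every low-lying $S'$ satisfies $|S'|\le|S|+o(N)$.*

*Proof.* *Part 1.* Given (P0) and (P1), only the lower bound on $|\hat S|$ needs an argument. Fix $S$ with $|S|\le\kappa_0N$. Let $Z_S$ be the distance from $A^TP_S^\perp y$ to the cube $[-\sqrt{2\gamma C_0},\sqrt{2\gamma C_0}]^N$.

By (P1), each coordinate outside $S$ is Gaussian with variance at least $c$. Hence $\mathbb EZ_S^2\ge cN$. Since $Z_S$ is $C$-Lipschitz in $w$, we get $\mathbb P(Z_S=0)\le e^{-cN}$. An optimal support has $Z_S=0$ by (C.1). A union bound excludes all supports smaller than a small multiple of $N$.

*Part 2.* Suppose first that $|U|\le\beta N$. By (P1), $\|x'-x\|\asymp\|\Delta\|$. By (C.1), $|D|\le C\|\Delta\|^2$ and
$$r^T\Delta=r^TA_Ux'_U\le C\sqrt{|U|}\,\|\Delta\|.$$
We also have $E_{S'}-E_S=\frac12\|\Delta\|^2-r^T\Delta+\gamma(|U|-|D|)\le\gamma$. Therefore
$$\tfrac12\|\Delta\|^2+\gamma|U|\le\gamma+\gamma|D|+C\sqrt{|U|}\,\|\Delta\| .$$
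Both claimed inequalities follow.

For the remaining case, fix $S$ with $|S|\le\kappa_0N$ and a disjoint set $V$ of size $\lfloor\beta N\rfloor$. By (P1), the Gaussian vector $A_V^TP_S^\perp y$ has covariance at least $cI$. Its norm is below $u\sqrt N$ with probability at most $(Cu)^{|V|}$. For a small constant $u$, a union bound excludes this for all pairs $(S,V)$.

If now $|U|>\beta N$, take $V\subset U$. Then $A_V^T\Delta=A_V^Tr$, so $\|\Delta\|^2\ge cN\ge c|S\triangle S'|$.

*Part 3.* Choose $s>1$ with $\gamma(1-s^{-2})=N^{-3/4}$. The support $S''=\hat S(sy)$ minimizes $E_V(y)-N^{-3/4}|V|$ over $V$. Comparing it with $\hat S$ and with any low-lying $S'$ gives
$$|\hat S|\le|S''|,\qquad |S'|\le|S''|+\gamma N^{3/4}.$$
The relative entropy between the laws of $sy$ and $y$ is $O(N(s-1)^2)=o(1)$. Thus the nonnegative variable $|S''|-|\hat S|$ has mean $o(N)$, and Markov's inequality applies. ∎

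### C.2 Few entries lie near the threshold

**Lemma 3.** *There is a constant $C_1$ with the following property. Fix $\omega>0$ and $0<h\le\min(1,\omega/2)$, and let $N$ be large. Let $S$ be optimal at some $y$, with $|S|\le\kappa_0N$. Suppose $T\subset S$ satisfies $\|W_{TT}\|\le\omega$, and $|x_i|\le\theta_S+h$ for all $i\in T$. Then $|T|\le C_1\omega hN$.*

*Proof.* Since $\|W\|\le C$, we may assume $\omega\le C$. Removing a set $Q\subset T$ from $S$ increases $\frac12\|r\|^2$ by $\frac12x_Q^T(G_{QQ})^{-1}x_Q$. Optimality therefore gives
$$x_Q^T(I+W_{QQ})^{-1}x_Q\ge\theta_S^2|Q|.$$
Use $I+W_{QQ}\succeq cI$ and the identity $(I+X)^{-1}=I-X+X(I+X)^{-1}X$. We obtain
$$x_Q^TW_{QQ}x_Q\le Ch|Q|+C\|W_{QQ}x_Q\|^2.\tag{C.2}$$

Suppose $|T|>C_1\omega hN$. Take disjoint $T_1,T_2\subset T$ of size $m=\lfloor|T|/2\rfloor$, and put $\phi=m/N$ and $p=h/\omega$. Both $\phi$ and $p$ are bounded below as $N\to\infty$.

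We test (C.2) on a random set $Q=Q_1\cup Q_2$. Include each $i\in T_1$ in $Q_1$ independently with probability $p$. For $j\in T_2$, put
$$f_j=\sum_{i\in T_1}x_jW_{ji}x_i\,(\mathbf 1\{i\in Q_1\}-p).$$
Given $Q_1$, include each $j\in T_2$ in $Q_2$ independently with probability $p\,\mathbf 1\{f_j>0\}$. Let $z_1,z_2$ be the restrictions of $x$ to $Q_1,Q_2$.

*The left side of (C.2).* The vectors $\mathbb Ez_1$ and $\mathbb E[z_2\mid Q_1]$ have norm at most $Cp\sqrt m$. By independence and (B.1), each of $\mathbb E\,z_1^TWz_1$ and $\mathbb E\,z_2^TWz_2$ is at least $-Cp^2\omega m-o(N)$. Since $\mathbb Ef_j=0$, the cross term satisfies
$$2\,\mathbb E\,z_2^TWz_1\ge p\sum_{j\in T_2}\mathbb E|f_j|-Cp^2\omega m .$$

Put $v_j=\sum_{i\in T_1}W_{ji}^2$. Apply (P3) to $T_1$ and the set of $j\in T_2$ with $v_j<c\phi$. For small $c$, this set has bounded size. By (B.1), all but $o(N)$ indices $j$ also satisfy $\sum_{i\in T_1}W_{ji}^4\le p\phi^2$.

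For the remaining $j$, the bounds $c\le|x_i|\le C$ on $T$ give $\mathbb Ef_j^2\asymp pv_j$ and $\mathbb Ef_j^4\le C(pv_j)^2$. Hölder's inequality then gives $\mathbb E|f_j|\ge c\sqrt{p\phi}$. Thus
$$\mathbb E\,x_Q^TW_{QQ}x_Q\ge cpm\sqrt{p\phi}-Cp^2\omega m-o(N).$$

*The right side of (C.2).* We have $\mathbb E|Q|\le2pm$. At a cost of $o(N)$, replace $W_{TT}$ by its off-diagonal part $W'$, which has norm at most $2\omega$. Independence of the inclusion variables gives
$$\mathbb E\sum_{j\in Q_1}(W'z_1)_j^2+\mathbb E\sum_{j\in Q_2}(W'(z_1+z_2))_j^2\le p\,\mathbb E\|W'z_1\|^2+p\,\mathbb E\|W'(z_1+z_2)\|^2\le Cp^2\omega^2m .$$
Given $Q_1$, the mean of $W'z_2$ has squared norm at most $Cp^2\omega^2m$, and each coordinate has variance at most $Cp\omega^2$. So $\mathbb E\sum_{j\in Q_1}(W'z_2)_j^2\le Cp^2\omega^2m$ as well.

Take expectations in (C.2) and divide by $pm$. This gives
$$\sqrt{p\phi}\le C(h+p\omega)+o(1)=2Ch+o(1).$$
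Hence $\phi\le C\omega h$, which is a contradiction when $C_1$ is large. ∎

When $|\hat S|\le\kappa_0N$, define
$$F(h)=\frac1N\#\{i\in\hat S:\ |\hat x_i|\le\theta_{\hat S}+h\},$$
and set $F=0$ otherwise. Let $h_j=4^{-j}$.

**Lemma 4.** *For every $\varepsilon>0$ there is $L'(\varepsilon)$ with the following property. For each fixed $n$, all large $N$ and every $y$,*
$$F(h_j)\le Ch_j\quad(1\le j\le n),\qquad \#\{j\le n:\ F(h_j)>\varepsilon h_j\}\le L'(\varepsilon).$$

*Proof.* The first bound is Lemma 3 with $\omega$ a large constant.

For the second, take $\eta=\varepsilon/(4C_1)$ and $\delta=\delta(\eta)$. Discard the boundedly many $j$ with $h_j>\eta/2$ or $\varepsilon h_j>\delta$. For each remaining $j$ with $F(h_j)>\varepsilon h_j$, choose a set $T_j$ of $\lceil\varepsilon h_jN/2\rceil$ indices counted by $F(h_j)$. Starting from the largest $j$, we can make these sets disjoint, because $\sum_{l>j}h_l=h_j/3$.

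By Lemma 3, $\|W_{T_jT_j}\|>\eta$, so every $T_j$ is irregular. By (P2) there are fewer than $L(\eta)$ of them. ∎

### C.3 Small rearrangements remove few entries far from the threshold

**Lemma 5.** *Let $0<h\le1$, $\eta\le ch$ and $\delta\le\beta$. Let $S$ be optimal with $|S|\le\kappa_0N$, and let $|S\triangle S'|\le\delta N$. Suppose $H\subset S\setminus S'$ is regular, and $|x_i|\ge\theta_S+h$ for all $i\in H$. Then*
$$|H|\le Ch^{-2}\bigl(E_{S'}-E_S+\eta^2\|\Delta\|^2\bigr).$$

*Proof.* The vector $v=A_S^Tr'=-A_S^T\Delta$ is supported on $D$. The normal equations give $x_S-x'_S=Gv+GJ_{SU}x'_U$. Since $x'_H=0$,
$$x_H=e^{-1}v_H+e^{-1}W_{HD}v_D+W_{HU}x'_U .$$
By regularity and (P1),
$$\|x_H\|\le e^{-1}\|v_H\|+C\eta\|\Delta\|.\tag{C.3}$$

Next let $Y=A_D^TP_{S\cap S'}^\perp A_D=(G_{DD})^{-1}$. Then $\|Y\|\le C$ and $Y=eI-W_{DD}Y$. Therefore
$$A_H^TP_{S'}^\perp A_H\preceq Y_{HH}\preceq(e+C\eta)I.$$
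Adding $H$ to $S'$ thus lowers $\frac12\|r'\|^2$ by at least $\|v_H\|^2/(2(e+C\eta))$. Since $E_{S'\cup H}\ge E_S$,
$$\|v_H\|^2\le2(e+C\eta)\bigl(\gamma|H|+E_{S'}-E_S\bigr).$$
Inserting this in (C.3) gives
$$(\theta_S+h)\sqrt{|H|}\le(\theta_S+C\eta)\sqrt{|H|}+C\sqrt{E_{S'}-E_S}+C\eta\|\Delta\| .$$
The lemma follows, because $\eta\le ch$ with $c$ small. ∎

## Appendix D. Proof of Proposition 1

The bounds on $|\hat S|$ are in Lemma 2. We prove the statement about exits.

**Step 1: the walls between supports.** The regions $\{y:\hat S(y)=S\}$ are semialgebraic. So $\mathbb R^M$ has a finite stratification into smooth pieces on which $\hat S$ is constant. Let $\Sigma$ consist of the points of $(M-1)$-dimensional pieces that have different supports $S,S'$ on their two sides. Let $\mathbf n$ be the unit normal.

Both supports are optimal on $\Sigma$. The gradient of $E_S-E_{S'}$ is $\Delta=P_{S'}y-P_Sy$. Hence $\Delta$, when nonzero, is normal to $\Sigma$ and points toward the $S'$ side.

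Let $p$ be the density of $y$, and let integrals over $\Sigma$ be taken with respect to surface measure. Apply the divergence theorem to $p(y)P_{\hat S}y$ on each region, as in [16], [17]. This gives
$$\mathbb E|\hat S|+\int_\Sigma\|\Delta\|\,p=\sigma^{-1}\mathbb E[w^TP_{\hat S}y]\le CN.\tag{D.1}$$

For each $i$ write
$$y=y^{(i)}+\tau_ia_i,\qquad \tau_i=\sigma a_i^Tw/\|a_i\|^2.$$
The Gaussian variable $\tau_i$ is independent of $y^{(i)}$, and its variance lies in $[c,C]$. For fixed $K$, its density $\psi_i$ is at least $1/C_K$ on $[-2K,2K]$.

Almost every line parallel to $a_i$ avoids the pieces of dimension at most $M-2$ and crosses the hypersurfaces transversally. So exits lie on $\Sigma$ almost surely. For measurable $\Gamma\subset\Sigma$, the area formula gives
$$\mathbb E\sum_{t:\ y^{(i)}+ta_i\in\Gamma}\psi_i(t)=\int_\Gamma|a_i^T\mathbf n|\,p .\tag{D.2}$$

**Step 2: small rearrangements triggered far from the threshold.** Fix $h\le1$, $\eta\le ch$ and $\delta\le\delta(\eta)$. For each $S$ with $|S|\le\kappa_0N$, let $\mathcal B(S)$ be the union of a maximal family of disjoint irregular sets. Then $|\mathcal B(S)|\le L(\eta)\delta N$. Every subset of $S\setminus\mathcal B(S)$ of size at most $\delta N$ is regular.

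Let $\Sigma_i$ be the set of points of $\Sigma$ at which, for one labeling of the two sides,
$$|S|\le\kappa_0N,\quad |S\triangle S'|\le\delta N,\quad i\in S\setminus(S'\cup\mathcal B(S)),\quad |x_i^S|\ge\theta_S+h .$$
On $\Sigma$ we have $E_S=E_{S'}$. By Lemma 5, a point of $\Sigma$ belongs to at most $C\eta^2h^{-2}\|\Delta\|^2$ of the sets $\Sigma_i$. For each such $i$, (C.1) applied to $S'$ gives
$$|a_i^T\mathbf n|=|a_i^Tr'|/\|\Delta\|\le C/\|\Delta\|.$$
Summing over $i$ and using (D.1),
$$\sum_i\int_{\Sigma_i}|a_i^T\mathbf n|\,p\le C\eta^2h^{-2}\int_\Sigma\|\Delta\|\,p\le C\eta^2h^{-2}N.$$
By (D.2), it follows that
$$\frac1N\sum_i\mathbb P\bigl(y^{(i)}+ta_i\in\Sigma_i\text{ for some }|t|\le2K\bigr)\le C_K\eta^2h^{-2}.\tag{D.3}$$

**Step 3: all small rearrangements.** Choose $i$ uniformly in $[N]$. We bound the probability $q_N(\delta)$ that $i\in\hat S$ and $|S^{[i]}\triangle\hat S|\le\delta N$.

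At a cost of $C/K^2+L(\eta)\delta+o(1)$, we may assume that $\mathcal T$ holds, that $|\tau_i|\le K$ and $|\hat x_i|\le K$, and that $i\notin\mathcal B(\hat S)$. The path from $y$ to the exit then lies in $\{y^{(i)}+ta_i:|t|\le2K\}$. There are three cases.

1. The magnitude at the exit is at least $\theta_{\hat S}+h$. Then the exit lies in $\Sigma_i$, and (D.3) applies.
2. We have $|\hat x_i|\le\theta_{\hat S}+2h$. This has probability at most $\mathbb EF(2h)$.
3. Neither of these holds. Then, before the exit, the magnitude passes through the whole interval $(\theta_{\hat S}+h,\theta_{\hat S}+2h)$.

In the third case there is a set of $t\in[-2K,2K]$, of length at least $h$, for which $i$ is counted by $F(2h)$ at $y^{(i)}+ta_i$. The existence of such a set depends only on $y^{(i)}$. Given that it exists, $\tau_i$ falls in it with probability at least $h/C_K$. So the third case has probability at most $C_K\,\mathbb EF(2h)/h$.

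Altogether,
$$q_N(\delta)\le\frac C{K^2}+L(\eta)\delta+C_K\frac{\eta^2}{h^2}+C_K\frac{\mathbb EF(2h)}h+o(1).\tag{D.4}$$

By Lemma 4, for each large $N$ some $j\le n$ satisfies
$$\mathbb EF(h_j)/h_j\le\varepsilon+CL'(\varepsilon)/n.$$
Use $h=h_j/2$ in (D.4). Then
$$\limsup_Nq_N(\delta)\le\frac C{K^2}+L(\eta)\delta+C_K\Bigl(16^n\eta^2+\varepsilon+\frac{L'(\varepsilon)}n\Bigr).$$
Let $\delta\to0$, $\eta\to0$, $n\to\infty$, $\varepsilon\to0$ and $K\to\infty$, in this order. ∎

## Appendix E. Proof of Proposition 2

**Step 1: the minimizer is not isolated.** Let $\mathcal I(\delta)$ be the set of $y$ at which every low-lying support differs from $\hat S$ in at most $\delta N$ places.

Let $i\in\hat S$, and let $y^*$ be its exit. The energy of a support containing $i$ is the same at $y$ and at $y^*$. Hence
$$E_{S^{[i]}\cup\{i\}}(y)=E_{S^{[i]}\cup\{i\}}(y^*)\le E_{S^{[i]}}(y^*)+\gamma=E_{\hat S}(y)+\gamma .$$
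Thus $S^{[i]}\cup\{i\}$ is low-lying at $y$. On $\mathcal I(\delta)$, every $i\in\hat S$ therefore has $|S^{[i]}\triangle\hat S|\le\delta N+1$. Since $|\hat S|\ge cN$ on $\mathcal T$, Appendix D gives
$$\lim_{\delta\downarrow0}\limsup_N\mathbb P(\mathcal I(\delta))=0.\tag{E.1}$$

**Step 2: a map that raises the energy of distant states.** Fix $t>0$, put $s=\sqrt{1+2t/N}$, and define
$$\Psi y=sP_{\hat S}y+s^{-1}P_{\hat S}^\perp y,\qquad \hat S=\hat S(y).$$
For $x$ supported in $S$, write $\mathcal H_S(x;y)=\frac12\|y-Ax\|^2+\gamma|S|$. We have $\Psi y-sAx=s^{-1}P_{\hat S}^\perp y-sA(x-\hat x)$. Expanding the square gives the identity
$$\mathcal H_S(sx;\Psi y)-E_{\hat S}(\Psi y)=\mathcal H_S(x;y)-E_{\hat S}(y)+\frac tN\|A(x-\hat x)\|^2.\tag{E.2}$$
So $\hat S$ is optimal at $\Psi y$, and every support that is optimal at $\Psi y$ is optimal at $y$. Consequently $\hat S(\Psi y)=\hat S(y)$.

The map $\Psi$ is therefore injective: it sends each selection region into itself by an invertible linear map. Its Jacobian on that region is $s^{2|\hat S|-M}\ge e^{-t}$.

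On $\mathcal T$ we have $\|\Psi y-y\|\le Ct/\sqrt N$. Hence $p(\Psi y)\ge e^{-Ct}p(y)$ for $N\ge t$. For every measurable $\mathcal E\subset\mathcal T$ it follows that
$$\mathbb P(\Psi\mathcal E)\ge e^{-Ct}\,\mathbb P(\mathcal E).\tag{E.3}$$

**Step 3: no annulus is empty.** Fix $\delta\le\beta$. Let $\mathcal E\subset\mathcal T$ be the event that no low-lying $S$ satisfies $\delta'N<|S\triangle\hat S|\le\delta N$.

Take $y\in\mathcal E$. Let $S$ be low-lying at $\Psi y$, and write its least squares vector there as $sx$. The left side of (E.2) is at most $\gamma$. Therefore $S$ is low-lying at $y$, and
$$\|Ax-P_Sy\|^2\le2\gamma,\qquad \|A(x-\hat x)\|^2\le\gamma N/t .$$
Part 2 of Lemma 2 now gives $|S\triangle\hat S|\le C(1+N/t)$.

Choose $t$ to be a large multiple of $1/\delta$. For large $N$ this bound is at most $\delta N$. Since $y\in\mathcal E$, we conclude that $|S\triangle\hat S|\le\delta'N$.

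We have shown that $\Psi\mathcal E\subset\mathcal I(\delta')$. By (E.3),
$$\mathbb P(\mathcal E)\le e^{C/\delta}\,\mathbb P(\mathcal I(\delta')).$$
By (E.1), the right side is less than $\varepsilon/2$ for small $\delta'$ and large $N$. The bounds on $\|x^S-\hat x\|^2$ follow from part 2 of Lemma 2. ∎

## Appendix F. Proof of Proposition 3

**Step 1: entries near the threshold exist.** We claim that for every $h\in(0,1]$ and $\varepsilon>0$ there is $\delta'>0$ such that
$$\liminf_N\mathbb P\bigl(F(h)\ge\delta'/4\bigr)\ge1-\varepsilon.\tag{F.1}$$

Let $\eta$ be a small multiple of $h$, and put $\delta=\delta(\eta)$ and $L=L(\eta)$. By Proposition 2, with probability at least $1-\varepsilon$ there are low-lying supports $S_1,\dots,S_L$ whose distances $n_\ell=|S_\ell\triangle\hat S|$ satisfy
$$n_1\le\delta N,\qquad n_{\ell+1}\le n_\ell/10,\qquad n_L\ge\delta'N .$$
Work on $\mathcal T$, and put $D_\ell=\hat S\setminus S_\ell$. By part 3 of Lemma 2, $|D_\ell|\ge n_\ell/2-o(N)$.

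Let $H_\ell$ be the set of $i\in D_\ell\setminus\bigcup_{m>\ell}D_m$ with $|\hat x_i|\ge\theta_{\hat S}+h$. These $L$ sets are disjoint, so one of them is regular by (P2). For that $\ell$, Lemmas 2 and 5 give
$$|H_\ell|\le Ch^{-2}(1+\eta^2n_\ell)\le n_\ell/10+Ch^{-2}.$$
Therefore
$$NF(h)\ge\bigl(\tfrac12-\tfrac19-\tfrac1{10}\bigr)n_\ell-o(N)\ge\delta'N/4,$$
which proves (F.1).

**Step 2: passage to the limit.** Our estimates are uniform over the matrices fixed in Appendix B, so they also hold when $A$ is random. Tightness follows from $\|\hat x\|^2\le CN$ on $\mathcal T$.

The quantities $|\hat S|$, $\theta_{\hat S}$ and $F$ are functions of $\pi_N$. By the Skorokhod representation we may assume that $\pi_N\to\pi$ almost surely. After passing to a further subsequence, we may also assume that the estimates which hold with probability tending to one hold for all large $N$.

Nonzero magnitudes are bounded below by (C.1). Hence $|\hat S|/N\to\kappa\in[c,\kappa_0]$, and $\theta_{\hat S}\to\theta$ by Lemma 1.

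For part 1, removing one index from $\hat S$ shows that
$$\hat x_i^2\ge2\gamma G_{ii}=\theta_{\hat S}^2(1+W_{ii}).$$
By (B.1), this gives $\pi((0,\theta))=0$.

For part 2, (F.1) shows that $\pi([\theta,\theta+2h])>0$ with probability at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, this holds almost surely, and simultaneously for all rational $h\in(0,1]$.

For part 3, note that
$$\pi([\theta,\theta+h_j/2])\le\liminf_NF(h_j).$$
By Lemma 4, for each $\varepsilon>0$ at most $L'(\varepsilon)$ indices $j$ satisfy $\pi([\theta,\theta+h_j/2])>\varepsilon h_j$. By monotonicity in $h$, we obtain $\pi([\theta,\theta+h])=o(h)$. ∎

## References

[1] S. A. Tesfamicael, B. E. Godana and F. Barzideh, "Compressed sensing performance analysis via replica method using Bayesian framework," arXiv:1409.2303.

[2] S. Rangan, A. K. Fletcher and V. K. Goyal, "Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing," arXiv:0906.3234.

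[3] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory* 58, 2012.

[4] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for convex penalized linear regression beyond Gaussian matrices," arXiv:2002.04372.

[5] Y. Kabashima, T. Wadayama and T. Tanaka, "A typical reconstruction limit of compressed sensing based on $L_p$-norm minimization," arXiv:0907.0914.

[6] A. Bereyhi, R. R. Müller and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: general replica ansatz," arXiv:1612.01980.

[7] D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala and L. Zdeborová, "The phase diagram of compressed sensing with $\ell_0$-norm regularization," arXiv:2408.08319.

[8] X. Gu, A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing," arXiv:2512.17426.

[9] A. Auffinger, W.-K. Chen and Q. Zeng, "The SK model is infinite step replica symmetry breaking at zero temperature," *Comm. Pure Appl. Math.* 73, 2020.

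[10] P. Lopatto, "Full replica symmetry breaking in the Sherrington–Kirkpatrick model," arXiv:2607.11756.

[11] OpenAI, "All-temperature pressure for orthogonally invariant Ising spin glasses," preprint, github.com/openai/math, 2026.

[12] R. G. Palmer and C. M. Pond, "Internal field distributions in model spin glasses," *J. Phys. F* 9, 1979.

[13] M. Müller and M. Wyart, "Marginal stability in structural, spin, and electron glasses," *Annu. Rev. Condens. Matter Phys.* 6, 2015.

[14] C. M. Newman and D. L. Stein, "Ground-state stability and the nature of the spin glass phase," *Phys. Rev. E* 105, 2022.

[15] P. Le Doussal, M. Müller and K. J. Wiese, "Equilibrium avalanches in spin glasses," *Phys. Rev. B* 85, 2012.

[16] R. J. Tibshirani, "Degrees of freedom and model search," *Statistica Sinica* 25, 2015.

[17] F. R. Mikkelsen and N. R. Hansen, "Degrees of freedom for piecewise Lipschitz estimators," *Ann. Inst. H. Poincaré Probab. Statist.* 54, 2018.

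[18] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.* 35, 2006.

[19] L. Breiman, "Heuristics of instability and stabilization in model selection," *Ann. Statist.* 24, 1996.

[20] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006, Lectures 14 and 23.

[21] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer, 1986.
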